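\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newtheorem*{remark}{Remark}

\newcommand{\rev}{\mathrm{rev}}
\newcommand{\dis}{\mathrm{dis}}
\newcommand{\vc}{\mathrm{vc}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}

\title{Hierarchical Clustering: NP-Hardness of Approximating Revenue\\ and a 0.92 Unique Games Bound for Dissimilarity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hierarchical clustering has two standard maximization objectives. Given weights $w_{ij}\ge 0$ on the pairs of $n$ points, one looks for a binary tree $T$ that maximizes either the revenue $\sum w_{ij}(n-|T_{ij}|)$ or the dissimilarity $\sum w_{ij}|T_{ij}|$, where $|T_{ij}|$ is the size of the smallest cluster containing $i$ and $j$. Alon, Azar and Vainstein gave a $0.585$ approximation for revenue. An approximation scheme for revenue had been excluded only under the Small Set Expansion hypothesis. For dissimilarity, the known hardness factor was $0.9967$, by a reduction from Unique Games.

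We prove that it is NP-hard to approximate revenue within some absolute constant, even on unweighted graphs. The reduction is elementary and uses neither Small Set Expansion nor Unique Games. We then prove that it is Unique-Games-hard to approximate dissimilarity within $0.92$, even on regular weighted graphs. More precisely, on almost $3$-colorable regular graphs it is Unique-Games-hard to find a tree of normalized dissimilarity above $0.8177$, even if one of value nearly $8/9$ exists. For these graphs the bound is close to tight: a randomized polynomial time algorithm attains a value that tends to $0.8$ as the weight of the badly colored edges tends to zero.
\end{abstract}

\section{Introduction}

A Hierarchical Clustering (HC) tree describes a data set at all resolutions at once. Its leaves are the data points, and each internal node splits a cluster in two. Dasgupta \cite{Das} turned the choice of such a tree into an optimization problem. The input is a graph $G=(V,E,w)$ on $n$ points with nonnegative weights. Writing $T_{ij}$ for the smallest cluster of $T$ that contains $i$ and $j$, define
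\[
C_G(T)=\sum_{ij\in E}w_{ij}|T_{ij}|,\qquad R_G(T)=\sum_{ij\in E}w_{ij}\,(n-|T_{ij}|).
\]
When the weights measure similarity, Dasgupta minimizes the cost $C_G$, and Moseley and Wang \cite{MW} maximize the \emph{revenue} $R_G$. When they measure dissimilarity, Cohen-Addad et al.\ \cite{CKMM} maximize $C_G$, which is then called the \emph{dissimilarity} of the tree.

A random tree approximates revenue within $1/3$ and dissimilarity within $2/3$. For revenue, the ratio was raised to $0.3364$ \cite{CCN}, then to $0.4246$ \cite{Ahm}, and then to $0.585$ by Alon, Azar and Vainstein \cite{AAV}. For dissimilarity it was raised to $0.6671$ \cite{CCN} and then to $0.74$ \cite{NYA}. Both problems have approximation schemes on dense instances \cite{Vai}.

Much less is known about where these improvements must stop. Ahmadian et al.\ \cite{Ahm} excluded a polynomial time approximation scheme (PTAS) for revenue under the Small Set Expansion (SSE) hypothesis \cite{RS}. To our knowledge, no hardness of approximation for revenue was known from $\mathrm{P}\ne\mathrm{NP}$, or even from the Unique Games conjecture. For dissimilarity, Chatziafratis, Gupta and Lee \cite{CGL} proved Unique Games hardness within $9159/9189\approx0.9967$.

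The difficulty is that the contribution of an edge depends on the location of all the other points. In a reduction built from local gadgets, a tree may group the points by gadget and ignore the labels that they were meant to encode. The same obstacle is familiar from graph partitioning, and it is the reason for assuming SSE there \cite{RST}. \\

\noindent\textbf{Our contributions.} We get around this obstacle for both objectives.
\begin{itemize}
\item There is an absolute constant $\eps>0$ such that approximating revenue within $1-\eps$ is NP-hard, even on unweighted graphs (Theorem \ref{thm:rev}). Thus revenue has no PTAS unless $\mathrm{P}=\mathrm{NP}$.

\item Approximating dissimilarity within $0.92$ is Unique-Games-hard, even on regular weighted graphs (Theorem \ref{thm:dis}). The gap is between almost $3$-colorable graphs of normalized dissimilarity nearly $8/9$, and graphs in which every tree has normalized dissimilarity at most $0.8177$.

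\item On regular graphs with a $3$-coloring that is proper on all but an $\eps$ fraction of the weight, repeated hyperplane cuts give expected normalized dissimilarity $0.8-O(\sqrt\eps)$ (Theorem \ref{thm:alg}). So for this class of graphs the bound $0.8177$ is within $0.018$ of what can be achieved.
\end{itemize}

\begin{remark}
A 2026 preprint of OpenAI \cite{UGT} gives a proof of the Unique Games conjecture. Given that theorem, our second result is also an NP-hardness result. The other two results do not depend on it. The constant in the first result is small, and we do not determine the best approximation ratio of either objective.
\end{remark}

\noindent\textbf{Techniques.} The analysis in \cite{AAV} rests on the fact that points cannot all be close to one another in a tree: $|T_{ij}|$ is at least the distance between $i$ and $j$ in any drawing of the leaves on a line. We use this lack of room as a repulsive force. The center of a large star needs the space around it for its own leaves. We show that three disjoint stars with $N$ leaves each push their centers to distances $2N$, $3N$ and $3N$, and that a tree pays a \emph{linear} penalty for any shortfall. The centers then act as the terminals of a three-label cut problem, into which we encode vertex cover.

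For dissimilarity we use a standard long code reduction, in which every set of points spans at least as much weight as a Gaussian half-line of the same measure. This lower bound is convex in the measure, so grouping points by gadget does not help. It remains to control all tree shapes at once, balanced or not. We do so with a quartic potential that telescopes over the splits of the tree. \\

\noindent\textbf{Related work.} Computing the optimal cost, and hence the optimal revenue, is NP-hard \cite{Das}, also on unweighted graphs \cite{HPT}. The cost can be approximated within $O(\sqrt{\log n})$, and within no constant under SSE \cite{CC}. Recent preprints prove NP-hardness of constant factor approximation for uniform sparsest cut \cite{USC} and for treewidth and related parameters \cite{Bon}. Those statements give multiplicative gaps for minimization problems, whereas revenue needs an additive gap proportional to $n\sum w_{ij}$. We do not use them. Chatziafratis and Makarychev \cite{CM} showed that satisfying an arbitrary list of rooted triplet constraints is approximation resistant under the Unique Games conjecture. In revenue the third point of each triplet ranges over the whole data set, and the algorithms above show that this special case is easier.

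Our three-label problem is a relative of multiway cut \cite{Dah} and $0$-extension \cite{Kar}, and our gadget is in the style of those works. What is new is the way the terminals are held apart. The reduction in Section \ref{sec:dis} is the one used by Khot, Kindler, Mossel and O'Donnell \cite{KKMO} for \textsc{Max-$3$-Cut}, analyzed with a theorem of Dinur, Mossel and Regev \cite{DMR}. Using convexity to treat sets of every size goes back to work on vertex cover and its variants \cite{AKS,Sta}. What is new there is the inequality for trees (Lemma \ref{lem:tree}).

\section{Notation and Preliminaries}

All trees are rooted and binary. For revenue this loses nothing, since refining a tree can only increase $R_G$. We identify a node with the set of data points below it, and call this set a \emph{cluster}. A \emph{split} is the unordered pair of children of an internal node. We write $w(E)$ for the total weight, and call $G$ \emph{regular} if all weighted degrees are equal.

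\begin{definition}
The normalized revenue and the normalized dissimilarity of a tree are
\[
\rev_G(T)=\frac{R_G(T)}{n\,w(E)},\qquad \dis_G(T)=\frac{C_G(T)}{n\,w(E)}=1-\rev_G(T).
\]
Their maxima over all trees are denoted by $\rev(G)$ and $\dis(G)$.
\end{definition}

\begin{definition}
For $A\subseteq V$, let $\lambda(A)=|A|/n$, and let $\omega(A)$ be the fraction of the total weight on edges with both endpoints in $A$.
\end{definition}

\begin{definition}
Given a tree $T$, let $D(i,j)=|T_{ij}|$ for $i\ne j$, and let $D(i,i)=0$.
\end{definition}

Two clusters that intersect are nested. Hence $D$ is an ultrametric: $D(i,j)\le\max\{D(i,k),D(k,j)\}$. Also, the points outside $T_{ij}$ are partitioned by the siblings of the clusters that contain both $i$ and $j$. Summing over the edges gives the following.

\begin{observation}\label{obs:split}
For every tree, $\rev_G(T)=\sum_{\{A,B\}}\big(\lambda(B)\,\omega(A)+\lambda(A)\,\omega(B)\big)$, where the sum is over the splits of $T$.
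\end{observation}

\section{NP-Hardness of Approximating the Revenue Goal Function}\label{sec:rev}

\begin{theorem}\label{thm:rev}
There is a constant $\eps>0$ such that, given an unweighted graph $G$ and a rational number $c$, it is NP-hard to distinguish $\rev(G)\ge c$ from $\rev(G)<c-\eps$. In particular, approximating revenue within $1-\eps$ is NP-hard.
\end{theorem}

\noindent We reduce from vertex cover. Let $\vc(F)$ be the size of a smallest vertex cover of $F$. There is a constant $\eps_0\in(0,1)$ such that, given a $3$-regular graph $F$ with $m$ edges and an integer $k$, it is NP-hard to distinguish $\vc(F)\le k$ from $\vc(F)\ge k+\eps_0m$ \cite{AK,ChCh}. Fix such a graph $F$. It has $2m/3$ vertices, and we may assume that $m$ is larger than any given constant. \\

\noindent\textbf{Defining a labeling problem:} We build a graph $H$ in which each vertex $v$ has a list $\Lambda(v)\subseteq\{1,2,3\}$.
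\begin{itemize}
\item For each vertex $a$ of $F$ there is an edge $x_ay_a$, with $\Lambda(x_a)=\{1,2\}$ and $\Lambda(y_a)=\{2\}$.
\item For each of the $2m$ ordered pairs $(a,b)$ of adjacent vertices of $F$ there is a path $x_a,z_{ab},z'_{ab},x_b$. Its inner vertices are new, with $\Lambda(z_{ab})=\{1,3\}$ and $\Lambda(z'_{ab})=\{2,3\}$.
\item There are $2m$ isolated vertices with list $\{1,3\}$.
\end{itemize}
The graph $H$ has $g=22m/3$ vertices, $20m/3$ edges and maximum degree $7$. The numbers of vertices with each two-element list are
\[
n_{12}=2m/3,\qquad n_{23}=2m,\qquad n_{13}=4m,
\]
for a total of $20m/3$.

Let $\delta$ be the metric on $\{1,2,3\}$ with $\delta(1,3)=2$ and $\delta(1,2)=\delta(2,3)=3$. A \emph{labeling} chooses $\phi(v)\in\Lambda(v)$ for every $v$. Its \emph{length} is $\sum_{uv\in E(H)}\delta(\phi(u),\phi(v))$.

\begin{lemma}\label{lem:label}
The minimum length of a labeling is $8m+3\vc(F)$.
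\end{lemma}

\begin{proof}
The table gives the length of the path $x_a,z_{ab},z'_{ab},x_b$. Rows are the labels of $(x_a,x_b)$, and columns are the labels of $(z_{ab},z'_{ab})$.
\[
\begin{array}{c|cccc|c}
 &(1,2)&(1,3)&(3,2)&(3,3)&\min\\ \hline
(1,1)&6&4&8&4&4\\
(1,2)&3&5&5&5&3\\
(2,1)&9&7&9&5&5\\
(2,2)&6&8&6&6&6
\end{array}
\]
With the best inner labels, the two paths of an edge $ab$ have total length $12$ if $x_a$ and $x_b$ both have label $2$, and $8$ otherwise. Let $S=\{a:\phi(x_a)=1\}$. The edges $x_ay_a$ contribute $3|S|$. So the best length for a given $S$ is $8m+3|S|+4e(S)$, where $e(S)$ is the number of edges of $F$ not covered by $S$. We have $|S|+e(S)\ge\vc(F)$, so this is at least $8m+3\vc(F)$. A smallest vertex cover gives equality.
\end{proof}

\noindent\textbf{Defining the clustering instance:} Let $N\ge120m$ be an integer. The graph $G$ consists of $H$, three \emph{terminals} $t_1,t_2,t_3$, and three disjoint sets $L_1,L_2,L_3$ of $N$ new points each. The edges of $H$ have weight $1$. Each $t_p$ is joined to every point of $L_p$ by a \emph{star edge} of weight $1$. Each $v\in V(H)$ is joined to $t_p$, for every $p\in\Lambda(v)$, by a \emph{list edge} of weight $8$. \\

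Consider any tree $T$ for $G$. Exactly one pair of terminals lies in a cluster that avoids the third terminal; call it the \emph{close pair}. Let $\delta_T$ be the metric on $\{1,2,3\}$ that equals $2$ on the close pair and $3$ on the other two pairs. Let $\Delta$ be the least nonnegative number such that
\begin{equation}\label{eq:short}
D(t_p,t_q)\ge N\delta_T(p,q)-\Delta\qquad\text{for all }p,q.
\end{equation}
For $v\in V(H)$, let $\phi(v)$ be an index $p\in\Lambda(v)$ that minimizes $D(v,t_p)$, and let $r_v=D(v,t_{\phi(v)})$. The next lemma is the main step. It shows that the stars pay for the shortfall $\Delta$.

\begin{lemma}\label{lem:star}
For every tree $T$,
\[
\sum_{p=1}^3\sum_{\ell\in L_p}D(t_p,\ell)\ \ge\ 3\binom{N+1}{2}+\frac{N\Delta}{2}+\sum_{v\in V(H)}(N-r_v).
\]
\end{lemma}

\begin{proof}
For $\ell\in L_p$, let $S_\ell$ be the smallest cluster containing $t_p$ and $\ell$. The left side counts the pairs $(\ell,u)$ with $u\in S_\ell$; call these pairs \emph{incidences}. We use two consequences of nesting.
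\begin{enumerate}
\item[(a)] If $\ell\ne\ell'$ and $S_\ell$ meets $S_{\ell'}$, then $(\ell,\ell')$ or $(\ell',\ell)$ is an incidence.
\item[(b)] If a cluster $B$ contains $t_p$ but not $\ell\in L_p$, then $B\subseteq S_\ell$.
\end{enumerate}
We exhibit three disjoint families of incidences.

\emph{Within a star.} All the sets $S_\ell$ with $\ell\in L_p$ contain $t_p$. By (a), and counting the pairs $(\ell,\ell)$, each star has at least $\binom N2+N=\binom{N+1}{2}$ incidences.

\emph{Between stars.} Let $B$ be a cluster containing $t_p$ and $t_q$, where $p\ne q$, and put $o_p=|L_p\setminus B|$. If $\ell\in L_p\setminus B$, then $t_q\in S_\ell$ by (b). So $S_\ell$ meets $S_{\ell'}$ for all $N$ points $\ell'\in L_q$. By (a) and symmetry, the number of incidences between $L_p$ and $L_q$ is at least
\[
N\max\{o_p,o_q\}\ge N(o_p+o_q)/2 .
\]
If $B$ is the smallest cluster containing the close pair, this is at least $N(2N-|B|)/2$. If $B$ is the smallest cluster containing all three terminals, we sum over the three pairs and get at least $N(o_1+o_2+o_3)\ge N(3N-|B|)$. When $\Delta>0$, it equals either $2N-|B|$ for the first cluster or $3N-|B|$ for the second. Hence there are at least $N\Delta/2$ incidences between different stars.

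\emph{Vertices of $H$.} Let $B$ be the smallest cluster containing $v$ and $t_{\phi(v)}$. It has $r_v$ points, so at least $N-r_v$ points $\ell\in L_{\phi(v)}$ lie outside it. By (b), each of them gives an incidence $(\ell,v)$.
\end{proof}

\noindent We can now find the optimal cost up to a small error. Put $C_0=3\binom{N+1}{2}+Ng+136mN$.

\begin{lemma}\label{lem:cost}
$C_0+3N\vc(F)\le\min_TC_G(T)\le C_0+3N\vc(F)+3N+952m^2$.
\end{lemma}

\begin{proof}
For the lower bound, fix a tree $T$. If $\Lambda(v)=\{p,q\}$, then one of $D(v,t_p)$, $D(v,t_q)$ equals $r_v$, and the larger of them is at least $D(t_p,t_q)$. Therefore the list edges cost at least
\[
8\sum_{v\in V(H)}r_v+8\sum_{p<q}n_{pq}D(t_p,t_q).
\]
By the triangle inequality and the degree bound, the edges of $H$ cost at least
\[
\sum_{uv\in E(H)}D(t_{\phi(u)},t_{\phi(v)})-7\sum_{v\in V(H)}r_v .
\]
Add these two bounds to Lemma \ref{lem:star}. The terms $r_v$ cancel. The distances between terminals appear with total coefficient $8\cdot\frac{20m}{3}+\frac{20m}{3}=60m$. Applying \eqref{eq:short} to them thus loses at most $60m\Delta\le N\Delta/2$, and we obtain
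\[
C_G(T)\ge3\binom{N+1}{2}+Ng+N\Big[\,8\sum_{p<q}n_{pq}\delta_T(p,q)+\sum_{uv\in E(H)}\delta_T(\phi(u),\phi(v))\Big].
\]
If the close pair is $\{1,3\}$, then $\delta_T=\delta$ and $\sum n_{pq}\delta_T(p,q)=20m-n_{13}=16m$. By Lemma \ref{lem:label}, the bracket is at least $136m+3\vc(F)$. Otherwise $\sum n_{pq}\delta_T(p,q)\ge18m$, and the bracket is at least $144m\ge136m+3\vc(F)$. This proves the lower bound.

For the upper bound, take a labeling of minimum length, and give $t_p$ the label $p$. Let $g_p$ be the number of vertices of $H$ with label $p$. For each $p$, start from any tree on these vertices and $t_p$, and add the points of $L_p$ one at a time, each as a sibling of the current root. Join the trees of labels $1$ and $3$, and join the result to the tree of label $2$.

The star edges cost $\sum_p\sum_{j=1}^N(g_p+1+j)=3\binom{N+1}{2}+Ng+3N$. Any other edge, with endpoint labels $p$ and $q$, lies in a cluster of size at most $N\delta(p,q)+g+3$. The terms $N\delta(p,q)$, with their weights, add up to $N(128m+8m+3\vc(F))$. These edges have total weight $112m+20m/3\le119m$, and $g+3\le8m$. So the remaining terms add up to at most $952m^2$.
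\end{proof}

\noindent The weights are removed by a standard blow-up.

\begin{lemma}\label{lem:unweighted}
Fix $\eta>0$. Given an $n$-point graph $G$ with edge weights in $\{1,8\}$, one can construct in polynomial time an unweighted graph $G'$ with $|\rev(G')-\rev(G)|\le8\eta+2/n$.
\end{lemma}

\begin{proof}
Fix a $q\times q$ zero-one matrix $M$ with $q^2/8$ ones and $\|M-J/8\|\le\eta q$ in operator norm, where $J$ is the all-ones matrix. A random matrix works when $q$ is a large enough constant divisible by $8$. Replace each point of $G$ by $q$ copies. In $G'$, an edge of weight $8$ becomes a complete bipartite graph, and an edge of weight $1$ becomes the bipartite graph given by $M$. For comparison, let $G''$ have weight $w_{uv}/8$ between every copy of $u$ and every copy of $v$. Both graphs have total weight $q^2w(E)/8$.

Fix a tree on the $nq$ copies. Its revenue is the sum, over $s=1,\dots,nq-1$, of the weight lying inside the maximal clusters of size at most $s$. For each $s$ these clusters form a partition. Suppose that the $j$th part contains $a_j$ copies of $u$ and $b_j$ copies of $v$. Then the contributions of $uv$ in $G'$ and $G''$ differ by at most $\sum_j\eta q\sqrt{a_jb_j}\le\eta q^2$. Since $|E|\le w(E)$, the two normalized revenues differ by at most $8\eta$.

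It remains to compare $G''$ with $G$. Replacing each leaf by a subtree on its copies shows that $\rev(G'')\ge\rev(G)$. Conversely, given a tree $T$ for $G''$, keep one random copy of each point and restrict $T$ to these copies. Conditioned on the copies $u',v'$ chosen for an edge $uv$, the expected number of kept points outside $T_{u'v'}$ is at least $(nq-|T_{u'v'}|-2q)/q$. Hence $\rev(G)\ge\rev(G'')-2/n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rev}]
Let $K=\lceil1000/\eps_0\rceil$ and $N=Km$. For large $m$ we have $3N+952m^2\le2\eps_0mN$. By Lemma \ref{lem:cost},
\begin{align*}
\vc(F)\le k\ &\Longrightarrow\ \min_TC_G(T)\le C_0+3Nk+2\eps_0mN,\\
\vc(F)\ge k+\eps_0m\ &\Longrightarrow\ \min_TC_G(T)\ge C_0+3Nk+3\eps_0mN .
\end{align*}
Both $n$ and $w(E)$ are at most $4N$, and $\rev(G)=1-\min_TC_G(T)/(n\,w(E))$. So the two cases give thresholds for $\rev(G)$ that are computable from the input and at least $\eps_1=\eps_0/(16K)$ apart. Apply Lemma \ref{lem:unweighted} with $\eta=\eps_1/64$. For large $m$ the remaining gap exceeds $\eps=\eps_1/2$. The last assertion of the theorem follows since normalized revenue is at most $1$.
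\end{proof}

\section{A 0.92 Hardness Bound for the Dissimilarity Goal Function}\label{sec:dis}

Call a graph \emph{$\eps$-almost $3$-colorable} if some $3$-coloring leaves at most an $\eps$ fraction of the weight on monochromatic edges.

\begin{theorem}\label{thm:dis}
For every $\eps>0$ it is Unique-Games-hard to distinguish the following cases for a regular weighted graph $G$:
\begin{enumerate}
\item[(i)] $G$ is $\eps$-almost $3$-colorable and $\dis(G)\ge8/9-\eps$;
\item[(ii)] $\dis(G)\le0.8177$.
\end{enumerate}
In particular, approximating dissimilarity within $0.92$ is Unique-Games-hard.
\end{theorem}

\noindent A \emph{unique game} with label set $[R]$ has left vertices, right vertices and a multiset of constraints $(u,v,\pi)$. Here $u$ is on the left, $v$ is on the right, and $\pi$ is a permutation of $[R]$. An assignment $\sigma$ of labels satisfies the constraint if $\sigma(u)=\pi(\sigma(v))$. The \emph{value} is the largest fraction of constraints that can be satisfied. Khot's conjecture \cite{Khot}, for which \cite{UGT} gives a proof, states that for every $\zeta>0$ there is an $R$ for which distinguishing value at least $1-\zeta$ from value at most $\zeta$ is NP-hard. A problem is \emph{Unique-Games-hard} if, for some $\zeta>0$ and every fixed $R$, this gap problem reduces to it in polynomial time.

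We first prove an inequality for trees, and then construct graphs to which it applies. \\

\noindent\textbf{Defining the Gaussian profile:} Let $X,Y$ be standard Gaussians with correlation $-1/2$, and let $\Phi$ be the standard normal distribution function. For $s\in[0,1]$ put
\[
\gamma(s)=\Pr[X\le t,\ Y\le t],\qquad\text{where }t=\Phi^{-1}(s).
\]
We shall compare $\gamma(s)/s$ with the elementary function
\[
h(s)=\begin{cases}Q(s)&\text{if }s\le\frac12,\\[2pt] \frac13+\frac{13}{10}\left(s-\frac12\right)&\text{if }s>\frac12,\end{cases}
\qquad\text{where}\quad Q(s)=\frac32s^2-\frac{s}{12}-\frac1{240}.
\]
Since $Q$ is convex and is negative at $0$ and at $0.087$, we have $h\le0$ on $[0,0.087]$.

\begin{lemma}\label{lem:gauss}
The function $\gamma$ is convex, and $\gamma(s)\ge s\,h(s)$ for all $s\in[0,1]$.
\end{lemma}

\begin{proof}
Given $X=t$, the variable $Y$ has mean $-t/2$ and variance $3/4$. Hence $\gamma'(s)=2\Phi(\sqrt3\,t)$. Using $dt/ds=\sqrt{2\pi}\,e^{t^2/2}$, we get
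\[
\gamma''(s)=2\sqrt3\,e^{-t^2},\qquad\gamma'''(s)=-4\sqrt{6\pi}\,t\,e^{-t^2/2},\qquad\gamma''''(s)=8\sqrt3\,\pi\,(t^2-1).
\]
In particular $\gamma$ is convex. Also $\gamma(\frac12)=\frac14+\frac{1}{2\pi}\arcsin(-\frac12)=\frac16$. Write $s=\frac12+x$. Since $dt/ds\ge\sqrt{2\pi}$, we have $t^2\ge2\pi x^2$. Integrating four times from $x=0$ gives
\begin{equation}\label{eq:taylor}
\begin{aligned}
\gamma(\tfrac12+x)&\ge\frac16+x+\sqrt3\,x^2-\frac{\pi}{\sqrt3}\,x^4+\frac{2\sqrt3\,\pi^2}{45}\,x^6\\
&\ge\frac16+x+1.732x^2-1.814x^4+0.75x^6 .
\end{aligned}
\end{equation}

Suppose first that $0<x\le\frac12$. Then $s\,h(s)=\frac16+\frac{59}{60}x+1.3x^2$ and $1.814x^4\le0.4535x^2$. So $\gamma(s)-s\,h(s)\ge x/60-0.0215x^2\ge0$.

For $s\le0.087$ there is nothing to prove. It remains to treat $s=\frac12-u$ with $0\le u\le0.413$. Here
\[
s\,h(s)=\frac16-\frac{25}{24}u+\frac{13}{6}u^2-\frac32u^3-\frac1{480}+\frac{u}{240},
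\]
and \eqref{eq:taylor} gives
\[
\gamma(s)-s\,h(s)\ge0.00208+0.0375u-0.4347u^2+1.5u^3-1.814u^4+0.75u^6 .
\]
Expanding $u(u+1.4)(u-0.3)^2(u-0.4)^2\ge0$ yields $u^6\ge1.23u^4-0.854u^3+0.2208u^2-0.02016u$. Therefore $\gamma(s)-s\,h(s)\ge P(u)$, where
\[
P(u)=0.00208+0.02238u-0.2691u^2+0.8595u^3-0.8915u^4 .
\]
The derivative of $P(u)/u$ is
\[
-0.00208/u^2+\left(-0.2691+1.719u-2.6745u^2\right).
\]
The quadratic in parentheses is always below $0.008$, while $0.00208/u^2>0.012$ on $(0,0.413]$. So $P(u)/u$ decreases on this interval. As $P(0.413)>3\cdot10^{-5}$ and $P(0)>0$, the polynomial $P$ is positive on $[0,0.413]$.
\end{proof}

\begin{lemma}\label{lem:tree}
Let $n\ge8$ and $\eta\ge0$, and suppose that $\omega(A)\ge\gamma(\lambda(A))-\eta$ for all $A\subseteq V$. Then every tree $T$ satisfies
\[
\rev_G(T)\ge\frac{919}{5040}-12\eta .
\]
\end{lemma}

\begin{proof}
Define the potential $\Psi(s)=\frac3{14}s^4-\frac1{36}s^3-\frac1{240}s^2$. Then
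\[
\Psi(a+b)-\Psi(a)-\Psi(b)=ab\,Z(a,b),\qquad Z(a,b)=\frac3{14}(4a^2+6ab+4b^2)-\frac{a+b}{12}-\frac1{120}.
\]
We claim that
\begin{equation}\label{eq:step}
h(a)+h(b)\ge Z(a,b)\qquad\text{whenever }0\le a\le b\text{ and }a+b\le1 .
\end{equation}
Expanding gives $Q(a)+Q(b)-Z(a,b)=\frac9{14}(b-a)^2$, which proves \eqref{eq:step} for $b\le\frac12$. Now let $b=\frac12+x$ with $x>0$. Then $h(a)=Q(a)$, $b-a\ge2x$, and $h(b)-Q(b)=\frac1{240}-\frac7{60}x-\frac32x^2$. Thus
\[
h(a)+h(b)-Z(a,b)\ge\frac1{240}-\frac7{60}x+\frac{15}{14}x^2 .
\]
This is positive, since its discriminant is $\frac{49}{3600}-\frac1{56}<0$. The claim follows.

Next, every set $A$ with $\lambda(A)=a$ satisfies $\omega(A)\ge a\,(h(a)-12\eta)$. Indeed, if $a\le0.087$ then the right side is nonpositive. Otherwise $12a\ge1$, and we use the hypothesis and Lemma \ref{lem:gauss}.

By \eqref{eq:step}, a split whose sides have measures $a$ and $b$ therefore contributes at least
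\[
ab\,\big(h(a)+h(b)-24\eta\big)\ge\Psi(a+b)-\Psi(a)-\Psi(b)-24\eta\,ab
\]
to the sum in Observation \ref{obs:split}. Each pair of points is separated by exactly one split, so the products $ab$ add up to at most $\frac12$. The potential telescopes, and we get $\rev_G(T)\ge\Psi(1)-n\Psi(1/n)-12\eta$. Finally $\Psi(1)=\frac{919}{5040}$, and $\Psi(1/n)\le0$ for $n\ge8$.
\end{proof}

\noindent\textbf{Defining the clustering instance:} We follow \cite{KKMO}. Fix $\eta\in(0,1)$, let $K=\lceil3/\eta\rceil$, and take a unique game with label set $[R]$. The points of $G$ are the triples $(e,j,x)$, where $e$ is a constraint, $j\in[K]$ and $x\in[3]^R$. For a permutation $\pi$, let $(x\circ\pi)_r=x_{\pi(r)}$. The weight of a pair of points is the probability that the following process outputs it.
\begin{enumerate}
\item Choose a uniformly random constraint $(u,v_1,\pi_1)$, and then a uniformly random constraint $(u,v_2,\pi_2)$ with the same left vertex.
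\item For $i=1,2$, independently choose a uniformly random constraint $e_i$ with right vertex $v_i$.
\item Choose a uniformly random pair of distinct indices $j_1,j_2\in[K]$.
\item Choose $x^1,x^2\in[3]^R$ uniformly, subject to $x^1_r\ne x^2_r$ for all $r$.
\item Output the points $(e_1,j_1,x^1\circ\pi_1)$ and $(e_2,j_2,x^2\circ\pi_2)$.
\end{enumerate}
The two points are distinct, and each is uniformly distributed. So $G$ has no loops and is regular. For fixed $R$ it is constructed in polynomial time. \\

For $f:[3]^R\to[0,1]$, let $\Inf_r^{\le k}(f)$ be the Fourier weight of $f$ on the characters that depend on coordinate $r$ and on at most $k$ coordinates in all. This quantity is convex in $f$ and is at most $1$, and its sum over $r$ is at most $k$. We need the following case of a theorem of Dinur, Mossel and Regev, which builds on \cite{MOO}. It is their lower bound for the Markov operator on $[3]$ that moves to a random different symbol, whose nontrivial eigenvalues are $-1/2$.

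\begin{theorem}[{\cite[Theorem 3.1]{DMR}}]\label{thm:dmr}
For every $\xi>0$ there are $\tau>0$ and $k$ such that the following holds for all $R$. If $f:[3]^R\to[0,1]$ has $\Inf_r^{\le k}(f)<\tau$ for every $r$, and $x^1,x^2$ are chosen as in step 4, then $\E[f(x^1)f(x^2)]\ge\gamma(\E f)-\xi$.
\end{theorem}

\begin{lemma}\label{lem:sound}
There is a $\zeta_0>0$, depending only on $\eta$, such that if the game has value at most $\zeta_0$, then $\omega(A)\ge\gamma(\lambda(A))-\eta$ for every set $A$ of points of $G$.
\end{lemma}

\begin{proof}
Take $\tau$ and $k$ from Theorem \ref{thm:dmr} with $\xi=\eta/3$, and let $\zeta_0=\eta\tau^2/(12k)$. Fix $A$. For a right vertex $v$, let $f_v(x)$ be the probability that $(e,j,x)\in A$, where $e$ is a random constraint at $v$ and $j\in[K]$ is uniform. For a left vertex $u$, let $f_u(x)$ be the average of $f_v(x\circ\pi)$ over the constraints $(u,v,\pi)$. Below, $u$ is distributed as in step 1. Choosing $j_1,j_2$ independently in step 3 would change the distribution by $1/K$ in total variation. Therefore
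\[
\lambda(A)=\E_u[\E f_u],\qquad\omega(A)\ge\E_u\,\E[f_u(x^1)f_u(x^2)]-\eta/3 .
\]

Call $u$ \emph{exceptional} if $\Inf_r^{\le k}(f_u)\ge\tau$ for some $r$, and let $\beta$ be the probability that $u$ is exceptional. Give each exceptional $u$ such a label $r$. Give each right vertex $v$ a random label among those $r'$ with $\Inf_{r'}^{\le k}(f_v)\ge\tau/2$, if there are any; there are at most $2k/\tau$ of them. Label the other vertices arbitrarily. By convexity of influences, at least a $\tau/2$ fraction of the constraints $(u,v,\pi)$ at an exceptional $u$ have $\Inf^{\le k}_{\pi^{-1}(r)}(f_v)\ge\tau/2$. Each of these is satisfied with probability at least $\tau/(2k)$. So the value of the game is at least $\beta\tau^2/(4k)$, which gives $\beta\le\eta/3$.

Apply Theorem \ref{thm:dmr} to the vertices that are not exceptional. Since $\gamma\le1$ and $\gamma$ is convex,
\[
\omega(A)\ge\E_u[\gamma(\E f_u)]-\eta\ge\gamma(\lambda(A))-\eta.\qedhere
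\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dis}]
Take $\eta=10^{-6}$ and $\zeta=\min\{\zeta_0,\eps/2\}$. If the game has value at most $\zeta$, then Lemmas \ref{lem:sound} and \ref{lem:tree} give
\[
\dis(G)\le\frac{4121}{5040}+12\eta<0.8177 .
\]

Suppose now that $\sigma$ satisfies a $1-\zeta$ fraction of the constraints. Color the point $(e,j,x)$ with $x_{\sigma(v)}$, where $v$ is the right vertex of $e$. Each color class has exactly $n/3$ points. With probability at least $1-2\zeta$, both constraints of step 1 are satisfied. Conditioned on this, the colors of the two endpoints are $x^1_{\sigma(u)}$ and $x^2_{\sigma(u)}$, which form a uniformly random pair of distinct colors. In particular $G$ is $\eps$-almost $3$-colorable. Take a tree that first splits off one color class and then separates the other two. Its normalized dissimilarity is at least
\[
(1-2\zeta)\Big(\frac23\cdot1+\frac13\cdot\frac23\Big)\ge\frac89-\eps .
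\]
Finally, $0.92\,(8/9-\eps)>0.8177$ for $\eps=5\cdot10^{-5}$. So a $0.92$ approximation distinguishes the two cases.
\end{proof}

\section{A Nearly Matching Algorithm for Almost 3-Colorable Regular Graphs}

The next theorem shows that the number $0.8177$ in Theorem \ref{thm:dis} cannot be replaced by any number below $0.8$, unless the gap version of Unique Games has a randomized polynomial time algorithm.

\begin{theorem}\label{thm:alg}
Let $0<\eps<1/4$. There is a randomized polynomial time algorithm that, given an $\eps$-almost $3$-colorable regular weighted graph (but no coloring), outputs a tree $T$ with $\E[\dis_G(T)]\ge4/5-O(\sqrt\eps)$.
\end{theorem}

\noindent The algorithm applies random hyperplanes \cite{GW} to the usual vector relaxation of $3$-coloring \cite{FJ,KMS}. The effect of one hyperplane on a triple of points was analyzed in \cite{CCN}; here we cut repeatedly.

\begin{proof}
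Minimize the weighted average of $\langle v_i,v_j\rangle$ over the edges, for unit vectors $v_i$ with $\langle v_i,v_j\rangle\ge-1/2$ on every edge. Mapping the colors to three vectors at angles of $120^\circ$ gives value at most $-1/2+3\eps/2$. So semidefinite programming finds a solution of value at most $-1/2+2\eps$. Call an edge \emph{good} if its inner product is at most $-1/2+\sqrt\eps$. By Markov's inequality, all but a $2\sqrt\eps$ fraction of the weight is on good edges.

Start with the single cluster $V$. Draw $\lceil\log_2(1/\eps)\rceil$ independent random hyperplanes through the origin. Use each in turn to split every current cluster that has vectors on both of its sides. Then complete the tree arbitrarily.

One hyperplane separates $i$ from $j$ with probability $\theta_{ij}=\arccos\langle v_i,v_j\rangle/\pi$. On a good edge,
\[
\theta_{ij}\ge\theta:=\arccos(-1/2+\sqrt\eps)/\pi ,
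\]
where $\theta\ge1/2$ and $\theta=2/3-O(\sqrt\eps)$. Fix a good edge $ij$ and any point $k$, possibly $i$ or $j$. A hyperplane splits the set $\{i,j,k\}$ with probability $(\theta_{ij}+\theta_{ik}+\theta_{jk})/2\ge1/2$. So with probability at least $1-\eps$ one of our hyperplanes splits it. If the first such hyperplane separates $i$ from $j$, then $k\in T_{ij}$. Hence
\[
\Pr[k\in T_{ij}]\ge\frac{2\theta_{ij}}{\theta_{ij}+\theta_{ik}+\theta_{jk}}-\eps\ge\frac{2\theta}{\theta+\theta_{ik}+\theta_{jk}}-\eps .
\]

Now choose an oriented edge $ij$ according to its weight, and choose $k$ uniformly. By regularity, $(i,k)$ and $(j,k)$ are both uniform in $V\times V$. Any cut separates at most half of the pairs in $V\times V$, so $\E[\theta_{ik}+\theta_{jk}]\le1$. The last fraction above is at most $2$, so including the edges that are not good adds at most $4\sqrt\eps$ to its average. Jensen's inequality now gives
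\[
\E[\dis_G(T)]\ge\frac{2\theta}{\theta+1}-\eps-4\sqrt\eps=\frac45-O(\sqrt\eps).\qedhere
\]
\end{proof}

\end{document}
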